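# Variable metric updates that can be repeated infinitely many times

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan showed that the BFGS updates with $m$ stored pairs $(s_i,y_i)$, $s_i^Ty_i>0$, can be repeated infinitely many times if a certain spectral radius is less than one. We ask which updates from the convex Broyden class need no such condition. Call a parameter rule monotone if it preserves the matrix inequalities $H\preceq tH'$, $t\ge1$. We prove that a monotone rule gives a positive definite limit for all pairs with $S^TY$ nonsingular if and only if its Broyden parameters in both the inverse and the direct form have infimum zero. Every fixed parameter fails, while the Hoshino update succeeds. For a class containing all successful monotone rules, we also determine exactly the orders of repetition that keep the matrices and their inverses bounded. All orders do so if the principal minors of $S^TY$ are nonzero. For the Hoshino update and nonsingular $S^TY$, the limit is a block update given by two Riccati equations of order $m$. The resulting limited-memory method, with one safeguard on $S^TY$, converges R-linearly for uniformly convex functions with bounded Hessian.

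**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, Broyden class, repeated updates, Hoshino update, Riccati equation

## 1 Introduction

We consider limited-memory variable metric (VM) methods for the problem

$$\min f(x):\ x\in\mathcal R^N,$$

with $f$ differentiable, and study what happens when such a method applies its stored updates over and over.

The L-BFGS method [15] and its compact form, the BNS method [5], update an initial matrix $H^I$ once with each of $m$ stored pairs $(s_i,y_i)$, $s_i^Ty_i>0$. Al-Baali [2, 3] suggested using some pairs more than once. Vlček and Lukšan [21, 22] repeated the whole sweep infinitely many times. Let $S=[s_1,\dots,s_m]$, $Y=[y_1,\dots,y_m]$, $A=S^TY$, and let $R$ be the upper triangular part of $A$, including the diagonal. They proved that the limit exists and is determined by a Lyapunov equation, provided that

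$$\varrho(C)<1,\qquad C=AR^{-1}-I. \tag{1.1}$$

This says that a Gauss–Seidel iteration for $A$ converges. It can fail for pairs arbitrarily close to those of a quadratic function, and then every order of repetition that keeps using all the pairs can diverge, see Section 2. It is natural to ask whether the obstacle lies in the data or in the BFGS formula. *Is there an update that can be repeated infinitely many times whenever $A$ is nonsingular?*

There is, and the Hoshino update [10] is the simplest example. In Section 3 we treat a wide class of parameter rules, which we call balanced, and give a necessary and sufficient condition on the order of repetition for the matrices and their inverses to stay bounded. For the cyclic order the condition is

$$\operatorname{rank}A=\operatorname{rank}S=\operatorname{rank}Y. \tag{1.2}$$

In Section 4 we find all monotone rules for which (1.2) guarantees a positive definite limit. In Section 5 we compute this limit for the Hoshino update and nonsingular $A$. The corresponding algorithm is given in Section 6 and its global convergence is proved in Section 7.

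To our knowledge, the result of [21] was so far the only convergence theorem for repeating a finite set of inconsistent pairs within the Broyden class. The matrix approximation results in [14, 18] concern pairs $y=Gs$ with one symmetric $G$. If $A$ is not symmetric, no symmetric matrix satisfies all secant equations [19]. The multisecant updates in [9, 13, 20, 23] deal with this by relaxation or perturbation rather than by repetition.

Three ideas in our proofs come from other fields. The induction on the number of distinct pairs follows the proofs that successive orthogonal projections onto finitely many affine subspaces are bounded [1, 16]. Section 4 is in the spirit of the contraction theory of Riccati maps [4, 8]. Completing the square with two Riccati solutions, as in Section 5, is a classical device of control theory [24].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\varrho$ for the spectral radius and $M^\dagger$ for the pseudoinverse. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite, and $M\succ0$ means that $M$ is positive definite.

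## 2 The convex Broyden class

A VM method sets $x_{k+1}=x_k+t_kd_k$, where $d_k=-H_kg_k$, $g_k=\nabla f(x_k)$ and $H_k\succ0$. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{2.1}$$

with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. Each iteration gives a pair $s=x_{k+1}-x_k$, $y=g_{k+1}-g_k$ with $s^Ty>0$. The Broyden updates do not change if $s$ and $y$ are multiplied by the same number, so **we normalize all pairs to $s^Ty=1$**.

For $H\succ0$ let

$$B=H^{-1},\qquad a=y^THy,\qquad c=s^TBs.$$

Then $ac\ge1$. The convex Broyden class [6, 7] consists of the updates

$$H_+=ss^T+\eta\,(I-sy^T)H(I-ys^T)+(1-\eta)\big(H-Hyy^TH/a\big),\quad 0\le\eta\le1. \tag{2.2}$$

They satisfy $H_+\succ0$ and $H_+y=s$, and they leave $H$ unchanged if $Hy=s$. It is well known that

$$B_+=yy^T+\beta\,(I-ys^T)B(I-sy^T)+(1-\beta)\big(B-Bss^TB/c\big), \tag{2.3}$$

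$$\det H_+=\big(\eta c+(1-\eta)/a\big)\det H, \tag{2.4}$$

where $\beta=(1-\eta)/(1-\eta+\eta ac)$. The BFGS update has $\eta=1$, $\beta=0$ and the DFP update has $\eta=0$, $\beta=1$. We describe the other members by a weight $\omega>0$:

$$\eta=\frac{\omega}{a+\omega},\qquad \beta=\frac1{1+\omega c}. \tag{2.5}$$

A *rule* is a continuous positive function $\omega(a,c)$ on the set $\mathcal D=\{(a,c):a>0,\ ac\ge1\}$. The *Hoshino update* is the rule $\omega=1$. By *duality* we mean the exchange

$$s\leftrightarrow y,\quad H\leftrightarrow B,\quad a\leftrightarrow c,\quad \eta\leftrightarrow\beta,\quad \omega\leftrightarrow1/\omega,$$

which turns (2.2) into (2.3).

**Lemma 2.1.** *The update with weight $\omega$ satisfies*

$$v^TH_+v=(s^Tv)^2+\min_{w\in v+\mathcal Ry}\big[w^THw+\omega(s^Tw)^2\big],\qquad v\in\mathcal R^N. \tag{2.6}$$

*If $s^Tv=0$, then*

$$H_+v=Hv-\frac{y^THv}{a+\omega}\,(Hy+\omega s),\qquad v^TH_+v=v^THv-\frac{(y^THv)^2}{a+\omega}. \tag{2.7}$$

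**Proof.** Substitution of (2.5) into (2.2) gives $H_+=ss^T+M-Myy^TM/(y^TMy)$ with $M=H+\omega ss^T$. Both assertions follow. □

The next example shows that no fixed $\eta$ and no fixed $\beta$ can be repeated safely for all nonsingular $A$.

**Lemma 2.2.** *Let $N=m=2$, $\gamma>0$, $\alpha=\cosh2\gamma$ and*

$$s_1=y_2=(\cosh\gamma,\ \sinh\gamma)^T,\qquad s_2=y_1=(\cosh\gamma,\ -\sinh\gamma)^T. \tag{2.8}$$

*Then $A$ is nonsingular. Apply updates (2.2) in any order containing both pairs infinitely often. If always $\eta\ge\eta_0>\alpha^{-2}$, then $\det H\to\infty$. If always $\beta\ge\beta_0>\alpha^{-2}$, then $\det B\to\infty$.*

**Proof.** The matrix $A$ has unit diagonal and off-diagonal entries $\alpha>1$. Immediate repetition of a pair changes nothing. After an update with pair $j$ we have $B\succeq y_jy_j^T$ by (2.3), so $c\ge\alpha^2$ for the other pair. By (2.4), each change of pair multiplies $\det H$ by at least $\eta_0\alpha^2>1$. The second assertion is dual. □

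For BFGS and DFP the lemma applies to every $\gamma>0$, although $|y_i-s_i|\to0$ as $\gamma\to0$. It suggests that each parameter should become small when the corresponding matrix becomes large. We call a rule *balanced* if

$$\eta\to0\ \text{ as }\ \min(a,ac)\to\infty,\qquad \beta\to0\ \text{ as }\ \min(c,ac)\to\infty. \tag{2.9}$$

This property is preserved by duality. The Hoshino update is balanced, since $\eta=1/(1+a)$ and $\beta=1/(1+c)$. So is every rule with weights between two positive constants, and so is the self-dual rule $\omega=\sqrt{a/c}$, for which $\eta=\beta=1/(1+\sqrt{ac})$.

## 3 Repeating in an arbitrary order

In this section we fix $m$ pairs and determine the orders in which they can be repeated safely. No linear independence is assumed, and $m>N$ is allowed.

For a nonempty set $J\subset\{1,\dots,m\}$, let $S_J,Y_J$ consist of the columns with indices in $J$, and let $A_J=S_J^TY_J$. We call $J$ *nondegenerate* if

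$$\operatorname{rank}A_J=\operatorname{rank}S_J=\operatorname{rank}Y_J,$$

and *degenerate* otherwise. Equivalently, $J$ is nondegenerate if $\mathcal R^N=\operatorname{range}Y_J\oplus\ker S_J^T$. This holds whenever $\det A_J\ne0$.

A *word* is a finite sequence of indices and an *order* is an infinite one. A *segment* is a block of consecutive terms, and the *alphabet* of a word is the set of its indices. We denote by $\sigma(H)$ the result of updating $H$ successively with the pairs listed in the word $\sigma$.

For $n\ge2$, a word or order is *$n$-admissible* if none of its segments is a concatenation of $n$ words having the same degenerate alphabet. An order is *admissible* if it is $n$-admissible for some $n$. Thus an admissible order may run through a degenerate set only a bounded number of times without leaving it.

A *round* is a word whose last index occurs in it only once. Reading a word with alphabet $J$ from the left, we split it into $r\ge1$ rounds with alphabet $J$ and a possibly empty remainder with a smaller alphabet. If the word is $n$-admissible and $J$ is degenerate, then $r<n$.

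Below, $\theta$ and $\theta_\varepsilon$ denote constants not less than one, which may change from line to line.

**Lemma 3.1.** *Let the rule be balanced and $n\ge2$. For every $\varepsilon\in(0,1]$ there is $\theta_\varepsilon$ such that*

$$\sigma(H)\preceq\theta_\varepsilon(H+I)+\varepsilon\|H\|I \tag{3.1}$$

*for all $n$-admissible words $\sigma$ and all $H\succ0$. The constant depends only on $\varepsilon,m,n$, the rule, and upper bounds for $|s_i|$, $|y_i|$ and $\|A_J^\dagger\|$ with $J$ nondegenerate.*

**Proof.** (i) Consider one update. From (2.2) we get

$$v^TH_+v\le(s^Tv)^2+2v^THv+2\eta a(s^Tv)^2.$$

Given $\varepsilon'>0$, by (2.9) there is $\Lambda$ such that always $a\le\Lambda$, or $ac\le\Lambda$, or $\eta\le\varepsilon'$. Since $(s^Tv)^2\le c\,v^THv$, the quantity $\eta a(s^Tv)^2$ is in these three cases at most

$$\Lambda|s|^2|v|^2,\qquad \Lambda\,v^THv,\qquad \varepsilon'|s|^2|y|^2\|H\|\,|v|^2,$$

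respectively. This proves (3.1) for words of length one.

(ii) Suppose that (3.1) holds uniformly for some family of words, for every $\varepsilon$. Taking $\varepsilon=1$ gives

$$\|\sigma(H)\|\le\theta(1+\|H\|). \tag{3.2}$$

For two words $\sigma,\sigma'$ of the family we therefore have

$$\sigma'(\sigma(H))\preceq\theta_{\varepsilon'}\big[\theta_{\varepsilon''}(H+I)+\varepsilon''\|H\|I+I\big]+\varepsilon'\theta(1+\|H\|)I.$$

The choice $\varepsilon'=\varepsilon/(2\theta)$, $\varepsilon''=\varepsilon/(2\theta_{\varepsilon'})$ gives (3.1) again. Hence (3.1) extends to concatenations of a bounded number of words.

(iii) We use induction on the size of the alphabet, the empty word being trivial. Let $\sigma$ be $n$-admissible with alphabet $J$, and split it into $r$ rounds and a remainder. By the induction hypothesis, (i) and (ii), inequality (3.1) holds uniformly for the remainder and for all segments of the rounds. If $J$ is degenerate, then $r<n$ and (ii) completes the step.

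Let $J$ be nondegenerate. Denote by $H_l$ the matrix after $l$ rounds, $H_0=H$, and set $h_l=\operatorname{Tr}(Y_J^TH_lY_J)$. Each $i\in J$ occurs in round $l$. Just after such an occurrence, the current matrix $\tilde H$ satisfies $y_i^T\tilde Hy_i=1$ and $\|\tilde H\|\le\theta(1+\|H_{l-1}\|)$. Applying (3.1) to the rest of the round and summing over $i$, we obtain for every $\varepsilon$

$$h_l\le\theta_\varepsilon+\varepsilon\|H_{l-1}\|,\qquad 1\le l\le r. \tag{3.3}$$

Any $v$ can be written as $v=z+Y_J\xi$ with $\xi=A_J^\dagger S_J^Tv$. Nondegeneracy gives $S_J^Tz=0$, and $|z|,|\xi|\le\theta|v|$. Thus

$$v^TH_lv\le2z^TH_lz+\theta h_l|v|^2,\qquad z^TH_lz\le2v^TH_lv+\theta h_l|v|^2. \tag{3.4}$$

By (2.7), $z^TH_lz$ is nonincreasing in $l$. Hence the first inequality in (3.4), together with (3.3) for a small fixed $\varepsilon$, yields

$$\|H_l\|\le\theta(1+\|H\|)+\tfrac12\|H_{l-1}\|.$$

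It follows that $\|H_l\|\le\theta(1+\|H\|)$ for all $l$, and (3.3) becomes $h_l\le\theta_\varepsilon+\varepsilon\|H\|$. Finally, $z^TH_rz\le z^TH_1z$ and both inequalities (3.4) give

$$H_r\preceq4H_1+\theta(h_1+h_r)I.$$

Since (3.1) holds for the first round, it holds for all $r$ rounds together, with constants independent of $r$. The remainder is appended by (ii). □

For the converse we use (2.6). A *path* for the word $(i_1,\dots,i_k)$ is a sequence $v_0,\dots,v_k$ with $v_{j-1}-v_j\in\mathcal Ry_{i_j}$. Its *cost* is

$$E=\sum_{j=1}^k\big[(s_{i_j}^Tv_j)^2+(s_{i_j}^Tv_{j-1})^2\big]. \tag{3.5}$$

**Lemma 3.2.** *For every $n\ge2$ there is $\theta$ such that the following holds for every word $\sigma$ with alphabet $J$ and every path for $\sigma$.*

*(a) If $\sigma$ is $n$-admissible, then $|v_k-v_0|^2\le\theta E$.*

*(b) If all segments of $\sigma$ with alphabet smaller than $J$ are $n$-admissible, then $|S_J^Tv_0|^2+|S_J^Tv_k|^2\le\theta E$.*

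**Proof.** For a word of length one, $v_0-v_1=(s^Tv_0-s^Tv_1)y$, which gives (a). The estimate (a) extends to concatenations of a bounded number of words by the triangle inequality. We prove both parts by induction on the size of $J$.

Let $i\in J$ occur first at position $j$. The preceding segment has a smaller alphabet, so

$$|s_i^Tv_0|\le|s_i^Tv_{j-1}|+|s_i|\,|v_{j-1}-v_0|\le\theta\sqrt E.$$

The last occurrence of $i$ gives the same bound for $|s_i^Tv_k|$. This proves (b).

If $J$ is nondegenerate, then $S_J^T$ is injective on $\operatorname{range}Y_J$, which contains $v_k-v_0$. Hence (b) implies (a). If $J$ is degenerate, an $n$-admissible word has fewer than $n$ rounds. It is then a concatenation of a bounded number of single indices and words with smaller alphabets, and (a) follows again. □

Given an order and $H^{(0)}\succ0$, let $H^{(j)}$ be the matrix after $j$ updates and $B^{(j)}$ its inverse. We call the run *stable* if both sequences are bounded.

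**Theorem 3.1.** *(a) For any rule, the order of a stable run is admissible.*

*(b) For a balanced rule, every run with an $n$-admissible order is stable, and*

$$\|H^{(j)}\|\le\theta(1+\|H^{(0)}\|),\qquad \|B^{(j)}\|\le\theta(1+\|B^{(0)}\|),\qquad j\ge0, \tag{3.6}$$

*where $\theta$ depends only on the quantities listed in Lemma 3.1, with $\varepsilon=1$.*

**Proof.** Part (b) is Lemma 3.1 together with its dual, since duality replaces $A_J$ by $A_J^T$ and preserves degeneracy.

To prove (a), suppose that the run is stable and its order is not admissible. Then for some degenerate $J$ the order contains concatenations of arbitrarily many words with alphabet $J$. Choose such a $J$ minimal with respect to inclusion. There is then $n$ such that all segments whose alphabet is a proper subset of $J$ are $n$-admissible.

By duality we may assume that $\operatorname{rank}A_J<\operatorname{rank}S_J$. Choose $v$ with $S_J^Tv\notin\operatorname{range}A_J$. Then

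$$|S_J^Tw|\ge\delta>0\qquad\text{for all }w\in v+\operatorname{range}Y_J.$$

Stability keeps $(a,c)$ in a compact subset of $\mathcal D$, so all weights are at least some $\omega_0\in(0,1]$.

Let a concatenation of $r$ words with alphabet $J$ end at position $j$. Applying (2.6) backwards along it, we find a path ending at $v$ whose cost satisfies $v^TH^{(j)}v\ge\omega_0E$. The path lies in $v+\operatorname{range}Y_J$. By Lemma 3.2(b), each of the $r$ words contributes at least $\delta^2/\theta$ to $E$. Thus $v^TH^{(j)}v\ge r\omega_0\delta^2/\theta$ with $r$ arbitrarily large, a contradiction. □

**Corollary 3.1.** *Let the rule be balanced. A run with the cyclic order $1,\dots,m,1,\dots,m,\dots$ is stable if and only if (1.2) holds. All runs are stable if and only if no set is degenerate. In particular, all runs are stable if all principal minors of $A$ are nonzero.*

**Proof.** In the cyclic order, segments that omit an index have length less than $m$. Hence this order is admissible exactly when (1.2) holds. If no set is degenerate, every order is admissible. If $J$ is degenerate, cyclic repetition of $J$ is not. □

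## 4 The infinitely repeated update

We now turn from boundedness to convergence. Let $\mathcal F$ denote one sweep, that is, the word $(1,\dots,m)$, and let

$$\bar H_0=H^I\succ0,\qquad \bar H_{l+1}=\mathcal F(\bar H_l),\quad l\ge0. \tag{4.1}$$

Since pairs may coincide, this covers every periodic order.

We call a rule *monotone* if, in every dimension and for every pair,

$$H\preceq tH',\ \ t\ge1\qquad\Longrightarrow\qquad H_+\preceq tH'_+. \tag{4.2}$$

When one of the two matrices already satisfies the secant equation, (4.2) is a classical property of the whole convex class [6]. Monotonicity asks for it without that restriction. Below, primes mark quantities belonging to $H'$.

**Lemma 4.1.** *A rule is monotone if and only if, on $\mathcal D$,*

$$\omega(a,c)\le t\,\omega(a',c')\qquad\text{whenever }\ t\ge1,\ \ a\le ta',\ \ c'\le tc. \tag{4.3}$$

**Proof.** Let (4.3) hold and $H\preceq tH'$. Then $B'\preceq tB$, so $\omega\le t\omega'$. For a given $v$, let $w$ attain the minimum in (2.6) for $H'$. Using the same $w$ for $H$, we get

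$$v^T(tH'_+-H_+)v\ge(t-1)(s^Tv)^2+w^T(tH'-H)w+(t\omega'-\omega)(s^Tw)^2. \tag{4.4}$$

All three terms are nonnegative, which proves (4.2).

Conversely, let the rule be monotone. By continuity we may increase $a'$ and $c$ slightly and assume that $ac>1$, $a'c'>1$, $a<ta'$ and $c'<tc$. Take $N=3$, $H=I$ and vectors with $|y|^2=a$, $|s|^2=c$, $s^Ty=1$. These vectors are independent. Choose a unit vector $w$, close to a unit normal of their plane, with $(y+\omega s)^Tw=0$ and $s^Tw\ne0$. Set

$$M_1=I+\lambda_1z_1z_1^T,\qquad M=M_1+\lambda_2z_2z_2^T,$$

where $z_1\perp s,w$ and $z_2\perp y,w$ are unit vectors.

Choose $\lambda_1>0$ so that $y^TM_1y=ta'$. Then also $y^TMy=ta'$. As $\lambda_2$ increases from $0$ to $\infty$, the value $s^TM^{-1}s$ decreases from $c$ to

$$\max\big\{(s^Tx)^2/(x^TM_1x):\ 0\ne x\in\operatorname{span}(y,w)\big\}.$$

Since $M_1w=w$, this maximum tends to $1/(ta')<c'/t$ as $w$ tends to the normal. Hence we can arrange that $s^TM^{-1}s=c'/t$. The matrix $H'=M/t$ then has the prescribed values $a',c'$, and $H\preceq tH'$.

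For $v=w-(s^Tw)y$ we have $s^Tv=0$, and $w$ attains the minimum in (2.6) for $H$. As $Mw=w$,

$$1+\omega(s^Tw)^2=v^TH_+v\le t\,v^TH'_+v\le1+t\omega'(s^Tw)^2,$$

which gives (4.3). □

Monotonicity is preserved by duality. The next lemma describes the directions in which (4.2) can remain tight.

**Lemma 4.2.** *Let the rule be monotone, $t>1$ and $H\preceq tH'$. Denote $\mathcal K=\ker(tH'-H)$ and $\mathcal K_+=\ker(tH'_+-H_+)$. Then either $\dim\mathcal K_+<\dim\mathcal K$, or $\mathcal K_+=\mathcal K\subset s^\perp$.*

**Proof.** Let $v\in\mathcal K_+$ and write $w=v+uy$ in (4.4). Then $s^Tv=0$, $w\in\mathcal K$ and $(t\omega'-\omega)u^2=0$.

If $a=ta'$, then $y\in\mathcal K$, so $\mathcal K_+\subset\mathcal K\cap s^\perp$. This is a proper subspace of $\mathcal K$, because $s^Ty=1$.

If $c'=tc$, the same argument applied to $B'\preceq tB$ shows that $\dim\ker(tB-B')$ decreases. Since $tB-B'=B(tH'-H)B'$, and similarly after the update, we get $\dim\mathcal K_+<\dim\mathcal K$.

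Otherwise, (4.3) applies with some $t_1\in[1,t)$ in place of $t$. Then $\omega<t\omega'$, so $u=0$ and $\mathcal K_+\subset\mathcal K\cap s^\perp$, which implies the assertion. □

**Lemma 4.3.** *Let the rule be monotone and let $\Omega$ be a nonempty compact set of positive definite matrices with $\mathcal F(\Omega)=\Omega$. If all members of $\Omega$ define the same quadratic form on $\ker S^T$, then $\Omega$ has only one element.*

**Proof.** Let $t\ge1$ be the least number such that $H\preceq tH'$ for all $H,H'\in\Omega$, and suppose that $t>1$. By compactness, $tH'-H$ is singular for some $H,H'\in\Omega$. Choose preimages of these matrices under $\mathcal F^N$ in $\Omega$ and follow them through the $N$ sweeps.

By Lemma 4.2, $\dim\mathcal K$ never increases, so it stays between $1$ and $N$. Hence it is constant during at least one sweep. During that sweep $\mathcal K$ itself is constant and orthogonal to every $s_i$. The two matrices at its start belong to $\Omega$, so they define the same positive definite form on $\mathcal K\subset\ker S^T$. But on $\mathcal K$ one of the forms is $t$ times the other. This contradiction shows that $t=1$. □

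We can now answer the question from Section 1.

**Theorem 4.1.** *For a monotone rule, the following statements are equivalent.*

*(a) For all $N$, $m$, all pairs satisfying (1.2) and all $H^I\succ0$, the sequence (4.1) converges to a matrix $H_\infty\succ0$.*

*(b) The same holds for $N=m=2$ and all pairs with $A$ nonsingular.*

*(c) $\inf_{\mathcal D}\eta=\inf_{\mathcal D}\beta=0$.*

*(d) The rule is balanced.*

*If these statements and (1.2) hold, then $H_\infty Y$ does not depend on $H^I$, and $H_\infty Y=S$ when $A$ is symmetric positive definite. If (1.2) fails, no rule gives a positive definite limit.*

**Proof.** Clearly (a) implies (b). Lemma 2.2 with $\gamma$ large shows that (b) implies (c).

Assume (c) and let $\varepsilon>0$. By (2.5) there is $(a_0,c_0)\in\mathcal D$ with $\omega(a_0,c_0)\le\varepsilon a_0$. If $a\ge a_0$ and $ac\ge a_0c_0$, then (4.3) with $t=a/a_0$ gives $\omega(a,c)\le\varepsilon a$, so $\eta\le\varepsilon$. Together with the dual argument this proves (d).

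Assume (d) and (1.2). By Corollary 3.1, the set $\Omega$ of limit points of $\{\bar H_l\}$ is a nonempty compact set of positive definite matrices. Continuity of $\mathcal F$ gives $\mathcal F(\Omega)=\Omega$. For $v\in\ker S^T$, the sequence $v^T\bar H_lv$ is nonincreasing by (2.7), so $v^THv$ is the same for all $H\in\Omega$. Lemma 4.3 yields (a).

Every limit $H_\infty$ is a fixed point of $\mathcal F$. Thus, for $v\in\ker S^T$, no decrease occurs in (2.7) during a sweep started at $H_\infty$. Consequently $Hv$ stays constant during the sweep and $Y^TH_\infty v=0$.

Now take a nonsingular $V$ whose columns are a basis of $\operatorname{range}Y$ followed by a basis of $\ker S^T$. The updates are invariant under the substitution $y\to V^{-1}y$, $s\to V^Ts$, $H\to V^THV$. After it, all $s_i,y_i$ have zero second block and every limit is block diagonal. On block diagonal matrices, $\mathcal F$ neither uses nor changes the second block. Given two limits, we may therefore replace their second blocks by $I$ and apply Lemma 4.3 to the resulting fixed points. Their first blocks coincide, so $H_\infty Y$ is independent of $H^I$.

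If $A$ is symmetric positive definite, the matrix

$$SA^{-1}S^T+(I-SA^{-1}Y^T)(I-YA^{-1}S^T)$$

is positive definite and maps $Y$ to $S$. It is a fixed point, hence $H_\infty Y=S$.

Finally, a positive definite limit makes the cyclic run stable, by continuity of the updates. Then (1.2) follows from Theorem 3.1(a). □

As an example, the rules

$$\omega=\lambda\,a^\mu c^{-\nu},\qquad \lambda>0,\quad \mu,\nu\ge0,\quad \mu+\nu\le1,$$

are all monotone by (4.3). They have property (a) at every point of this triangle of exponents except the two vertices $(1,0)$ and $(0,1)$. These vertices are exactly the rules with fixed $\eta$ and with fixed $\beta$.

## 5 The repeated Hoshino update

For $\omega=1$ the limit can be computed without performing the sweeps. Let $A$ be nonsingular and denote

$$W=2R-A-I,\qquad P=WA^{-1},\qquad Q=(AA^T)^{-1}.$$

We use the following standard fact [11]: for any real square $P$ and any $Q\succ0$ of the same order, the equation

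$$Z^2+ZP+P^TZ=Q \tag{5.1}$$

has exactly one symmetric positive definite solution. Applying it to $P$ and to $-P$, we obtain unique matrices $X\succ0$ and $\tilde X\succ0$ with

$$A^TX^2A+A^TXW+W^TXA=I,\qquad A^T\tilde X^2A-A^T\tilde XW-W^T\tilde XA=I. \tag{5.2}$$

Both $X$ and $-\tilde X$ solve (5.1).

**Theorem 5.1.** *Let $A$ be nonsingular and $H^I\succ0$. For the Hoshino update, the sequence (4.1) converges R-linearly to the positive definite matrix*

$$H_\infty=SXS^T+\hat H-\hat HY(Y^T\hat HY)^{-1}Y^T\hat H,\qquad \hat H=H^I+S\tilde XS^T. \tag{5.3}$$

**Proof.** Consider a path for one sweep with $v_m=v$ and $v_{i-1}=v_i+u_iy_i$. Put $p=S^Tv$ and $p'=S^Tv_0=p+Au$. Its cost (3.5) is

$$|p+(R-I)u|^2+|p+Ru|^2=\tfrac12|p+p'+Wu|^2+\tfrac12|u|^2.$$

Since $u=A^{-1}(p'-p)$, this is a nonnegative quadratic form $\varphi(p,p')$. Let $E_l(p,q)$ be the minimum of $\sum_{j=1}^l\varphi(p_{j-1},p_j)$ over all sequences with $p_0=p$, $p_l=q$. The matrix $S^T$ maps $v+\operatorname{range}Y$ bijectively onto $\mathcal R^m$, so (2.6) gives

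$$v^T\bar H_lv=\min_{w\in v+\operatorname{range}Y}\big[E_l(S^Tv,S^Tw)+w^TH^Iw\big]. \tag{5.4}$$

For any symmetric solution $Z$ of (5.1), expansion shows that

$$\varphi(p,p')=p^TZp-p'^TZp'+\tfrac12\big|p+p'+(P+Z)(p'-p)\big|^2. \tag{5.5}$$

Set $\Gamma=X+P$ and $\tilde\Gamma=\tilde X-P$. Since

$$X\Gamma+\Gamma^TX=X^2+Q\succ0,\qquad \tilde X\tilde\Gamma+\tilde\Gamma^T\tilde X=\tilde X^2+Q\succ0,$$

all eigenvalues of $\Gamma$ and $\tilde\Gamma$ have positive real parts. Hence the spectral radii of

$$T=(\Gamma+I)^{-1}(\Gamma-I),\qquad \tilde T=(\tilde\Gamma+I)^{-1}(\tilde\Gamma-I)$$

are less than some $\rho<1$. The square in (5.5) vanishes for $Z=X$, $p'=Tp$, and for $Z=-\tilde X$, $p=\tilde Tp'$.

Summing (5.5), we see that each of the sequences $T^j\xi$ and $\tilde T^{l-j}\tilde\xi$, $j=0,\dots,l$, minimizes the cost for its own endpoints. The two costs are $\xi^TX\xi+O(\rho^{2l})|\xi|^2$ and $\tilde\xi^T\tilde X\tilde\xi+O(\rho^{2l})|\tilde\xi|^2$. Minimizing sequences are characterized by the vanishing of the derivatives with respect to $p_1,\dots,p_{l-1}$. These are homogeneous linear equations, so the sum of the two sequences is also minimizing. Each of the $l$ cross terms in its cost is $O(\rho^l)|\xi||\tilde\xi|$.

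The endpoints of the sum are $p=\xi+\tilde T^l\tilde\xi$ and $q=T^l\xi+\tilde\xi$. The map $(\xi,\tilde\xi)\mapsto(p,q)$ differs from the identity by $O(\rho^l)$ and is invertible for large $l$. Therefore

$$E_l(p,q)=p^TXp+q^T\tilde Xq+O(l\rho^l)(|p|^2+|q|^2).$$

With $w=v+Yu$, the bracket in (5.4) is thus a quadratic form in $(v,u)$ that converges at the rate $O(l\rho^l)$ to

$$v^TSXS^Tv+(v+Yu)^T\hat H(v+Yu).$$

As $Y^T\hat HY\succ0$, the Schur complements obtained by minimizing over $u$ converge at the same rate, and their limit is (5.3). If $v^TH_\infty v=0$, then $S^Tv=0$ and $v\in\operatorname{range}Y$, so $v=0$. □

### 5.1 Relations to the repeated BNS update

In our normalization, the matrix $X^*$ that defines the repeated BNS update solves the Lyapunov equation [21, (3.4)]

$$A^TX^*(2R-A)+(2R-A)^TX^*A=2I. \tag{5.6}$$

Since $2R-A=W+I$, the first equation in (5.2) can be written as

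$$A^TX(2R-A)+(2R-A)^TXA+(XA-I)^T(XA-I)=2I. \tag{5.7}$$

By (5.3), $H_\infty Y-S=S(XA-I)$. Thus the only new term is the square of the matrix of secant residual coefficients, and adding it removes the need for (1.1).

**Lemma 5.1.** *Let $A$ be nonsingular, $\chi=\|W\|+(1+\|W\|^2)^{1/2}$ and $\tau=\|SQ^{1/2}S^T\|$.*

*(a) We have $\chi^{-1}Q^{1/2}\preceq X\preceq\chi Q^{1/2}$, the same holds for $\tilde X$, and*

$$\tau/\chi\le\|H_\infty\|\le\|H^I\|+2\chi\tau. \tag{5.8}$$

*(b) If $A$ is symmetric positive definite, then $X=\tilde X=A^{-1}$.*

*(c) If (1.1) holds, then*

$$X^*-X=\tfrac12\sum_{j=0}^\infty(C^T)^jR^{-T}(XA-I)^T(XA-I)R^{-1}C^j\succeq0.$$

**Proof.** (a) For a unit vector $u$ and $r=|XAu|$, equation (5.2) gives $|r^2-1|\le2\|W\|r$, so $\chi^{-1}\le r\le\chi$. Hence $\chi^{-2}Q\preceq X^2\preceq\chi^2Q$, and the matrix square root preserves these inequalities. The argument for $\tilde X$ is the same. Then (5.8) follows from

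$$SXS^T\preceq H_\infty\preceq H^I+S(X+\tilde X)S^T.$$

(b) Here $W^T=-W$, so $A^{-1}$ solves both equations (5.2).

(c) For any symmetric $Z$ we have

$$A^TZ(2R-A)+(2R-A)^TZA=2R^T(Z-C^TZC)R.$$

Subtract (5.7) from (5.6), use this identity with $Z=X^*-X$, and iterate the resulting equation. The series converges by (1.1). □

For the pairs (2.8) we have $\varrho(C)=\alpha^2>1$, and repeated BFGS updating diverges. For the Hoshino update, substitution into (5.2) and (5.3) verifies that

$$X=\frac1{\alpha^2-1}\begin{bmatrix}1&-\alpha\\-\alpha&2\alpha^2-1\end{bmatrix},\qquad H_\infty=\begin{bmatrix}\cosh2\gamma&-\sinh2\gamma\\-\sinh2\gamma&\cosh2\gamma\end{bmatrix}.$$

This limit tends to $I$ as $\gamma\to0$, in agreement with $|y_i-s_i|\to0$.

## 6 Implementation

Both equations (5.2) can be solved from one matrix of order $2m$. A solution $Z$ of (5.1) satisfies

$$\begin{bmatrix}P&I\\Q&-P^T\end{bmatrix}\begin{bmatrix}I\\Z\end{bmatrix}=\begin{bmatrix}I\\Z\end{bmatrix}(P+Z).$$

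By the proof of Theorem 5.1, $Z=X$ and $Z=-\tilde X$ give the invariant subspaces for the right and the left half-plane, respectively. They can be found by the Schur method [12], at a cost independent of $N$.

For $H^I=\zeta I$, formula (5.3) gives

$$H_\infty g=\zeta(g-Yq)+S\big[(X+\tilde X)S^Tg-\tilde XAq\big], \tag{6.1}$$

where

$$q=(\zeta Y^TY+A^T\tilde XA)^{-1}(\zeta Y^Tg+A^T\tilde XS^Tg).$$

This uses the same products with long vectors as the repeated BNS update, and the same small matrices $S^TY$ and $Y^TY$. In the following algorithm we stop if a zero gradient is found.

**Algorithm 6.1**

*Data:* A memory size $\hat m\ge1$, line search parameters $\varepsilon_1,\varepsilon_2$ and a bound $\Delta\ge1$.

*Step 0: Initiation.* Choose $x_0$ and set $H_0=I$, $d_0=-g_0$, $k=0$. No pairs are stored.

*Step 1: Line search.* Find $x_{k+1}=x_k+t_kd_k$ satisfying (2.1). Store the new normalized pair $(s,y)$ and set $\zeta_k=1/|y|^2$.

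*Step 2: Selection of pairs.* Delete the oldest pairs until at most $\hat m$ remain, $A$ is nonsingular and $\|A^{-1}\|\le\Delta$.

*Step 3: VM update.* Solve (5.2) and define $H_{k+1}$ by (5.3) with $H^I=\zeta_kI$.

*Step 4: Direction vector.* Compute $d_{k+1}=-H_{k+1}g_{k+1}$, set $k:=k+1$ and go to Step 1.

Step 2 always retains the newest pair, since $A=1$ for a single pair. Step 4 uses (6.1), so $H_{k+1}$ is never formed.

Theorem 3.1 also permits a *free-order variant*, closer to the extra updates of [2, 3]. In Step 2 we require that every $A_J$ be nonsingular with $\|A_J^{-1}\|\le\Delta$. In Step 3 we set $H_{k+1}=\sigma_k(\zeta_kI)$, using a fixed balanced rule and an arbitrary word $\sigma_k$. Neither the length nor the order of $\sigma_k$ is restricted.

## 7 Global convergence

The bounds from Sections 3 and 5 allow the standard argument of [15] to be applied.

**Assumption 7.1.** *The function $f$ is twice continuously differentiable, and $\underline G I\preceq\nabla^2f(x)\preceq\overline GI$ for all $x$, where $0<\underline G\le\overline G<\infty$.*

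**Theorem 7.1.** *Under Assumption 7.1, Algorithm 6.1 and its free-order variant either stop at the minimizer $x^*$ or generate a sequence converging to $x^*$ R-linearly.*

**Proof.** Each pair satisfies $y=\bar Gs$ with an averaged Hessian $\bar G$. After normalization,

$$|s|^2\le1/\underline G,\qquad \underline G\le|y|^2\le\overline G,\qquad 1/\overline G\le\zeta_k\le1/\underline G.$$

Hence $\|S\|^2\le\hat m/\underline G$ and $\|Y\|^2\le\hat m\overline G$. The Frobenius norm of $W$ does not exceed that of $A$, so

$$\chi\le\bar\chi:=1+2\hat m(\overline G/\underline G)^{1/2}.$$

In Algorithm 6.1 we have $\|Q^{1/2}\|=\|A^{-1}\|\le\Delta$. The Hoshino rule is self-dual, so $H_{k+1}^{-1}$ is the limit for the exchanged pairs and the initial matrix $I/\zeta_k$. Applying (5.8) to both limits gives

$$\|H_{k+1}\|\le(1+2\hat m\bar\chi\Delta)/\underline G,\qquad \|H_{k+1}^{-1}\|\le(1+2\hat m\bar\chi\Delta)\,\overline G.$$

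In the free-order variant no set is degenerate. Every word is then 2-admissible, and (3.6) gives bounds independent of $k$ and $\sigma_k$.

In both cases, the cosine of the angle between $d_k$ and $-g_k$ is at least some $\delta>0$ independent of $k$. The Wolfe conditions imply, see the proof of Theorem 3.2 in [17],

$$f(x_k)-f(x_{k+1})\ge\varepsilon_1(1-\varepsilon_2)\,\delta^2|g_k|^2/\overline G.$$

Since $|g_k|^2\ge2\underline G\,(f(x_k)-f(x^*))$, the differences $f(x_k)-f(x^*)$ decrease geometrically. The inequality $\underline G|x_k-x^*|^2\le2(f(x_k)-f(x^*))$ completes the proof. □

## 8 Conclusions

The spectral radius condition for infinitely repeated updating can be removed by changing the update within the convex Broyden class. Among monotone rules, exactly the balanced ones give a positive definite limit whenever $S^TY$ is nonsingular. For every balanced rule, an order of repetition is unstable exactly when it runs through some degenerate set of pairs arbitrarily many times in succession. For the Hoshino update and nonsingular $S^TY$, the limit is given by two low-order Riccati equations, the first being the Lyapunov equation of [21] with one quadratic term added.

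For balanced rules that are not monotone, we have proved stability but not the existence of the limit. We report no numerical experiments, and the practical efficiency of Algorithm 6.1 remains to be tested.
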